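# Following the Current: Local Electrical Flow Computation in Time Near-Linear in the Length of the Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elementary protocols for electrical flows, such as Jacobi's iteration and token diffusion, converge at a rate set by a spectral gap, so a single bottleneck makes them slow. We give a local protocol whose running time depends instead on how far the current travels.

Consider a connected network with $m$ edges and weights in $[1,W]$. Its *electrical length* is the maximum, over pairs of nodes, of the average number of edges traversed by a unit current between them. Suppose that the nodes know upper bounds $\Lambda$ on this length and $U$ on $mW$, and an upper bound on the energy of the solution. Our protocol solves Kirchhoff's equations for any demand, halving its error bound in the energy norm every $O(\Lambda\log^2U)$ rounds. It is deterministic, synchronous and anonymous. Local arithmetic is exact, but each node broadcasts only $O(\log(\Lambda\log U))$ bits per round. The linear dependence on $\Lambda$ is necessary in the worst case.

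The electrical length is less than the number of nodes. It is also $O(K\log U/\sqrt{\lambda_K})$ for every $K\ge2$, where $\lambda_K$ is the $K$-th smallest eigenvalue of the normalized Laplacian. Hence, for polynomially bounded weights, the halving time is polylogarithmic on networks made of a few expanders, however weakly these are linked.

## 1 Introduction

Computing the currents in a resistive network amounts to solving a Laplacian linear system. This task is a subroutine of many graph algorithms, and models of slime molds and ant colonies assume that it can be carried out without central control.

Becchetti, Bonifaci and Natale [4] asked whether a network of simple agents can compute its own electrical flow, and at what cost in time and communication. They analyzed two protocols: Jacobi's iteration, in which nodes pool the values of their neighbors, and a diffusion of random tokens. Both are slow on networks that expand poorly. On two bounded-degree expanders joined by one edge, the spectral gap is $O(1/n)$, although a typical unit of current reaches its destination in $O(\log n)$ steps. This contrast suggests two questions.

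- **(Q1)** Must a local protocol, which uses no identifiers and builds no global structure, slow down at bottlenecks?
- **(Q2)** If not, can it solve Kirchhoff's equations to high accuracy, with short messages, in roughly the time needed to walk along the current?

We answer the first question negatively and the second positively.

### 1.1 Our contribution

Let $\Lambda(\mathcal G)$ be the electrical length of the network. The upper bounds below hold in the model of Section 2: weights lie in $[1,W]$, rounds are synchronous, local arithmetic is exact, and the nodes know a bound $U\ge mW$.

1. **Arbitrary demands and high accuracy** (Theorem 4.3, our main result). Given bounds $\Lambda\ge\Lambda(\mathcal G)$ and $S$ on the energy norm of the solution, a deterministic local protocol reaches error $\varepsilon S$ in $O(\Lambda\log^2U\log(1/\varepsilon))$ rounds. Messages have $O(\log(\Lambda\log U))$ bits, independently of $\varepsilon$.

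2. **One source and one sink** (Theorem 3.2). Under a unit voltage, $T$ rounds give the currents with relative squared error $O(h\log U/T)$. Here $h$ is the length of this particular flow, and it need not be known. In the worst case, the bound is optimal up to the logarithm, even with unbounded messages (Proposition 5.3).

3. **Comparison with spectral methods** (Section 5). We prove that $\Lambda(\mathcal G)=O(K\log U/\sqrt{\lambda_K})$ for all $K\ge2$. With $K=2$, our bound is within a factor $O(\log^3U)$ of the Chebyshev bound $O(\lambda_2^{-1/2}\log(1/\varepsilon))$, and it can be exponentially smaller. On some instances, every polynomial acceleration of Jacobi's method, including conjugate gradients, needs $\Omega(n)$ steps to reach an accuracy that our protocol reaches in $O(\log^3n)$ rounds.

### 1.2 Related work

**Iterative methods.** Chebyshev acceleration improves the dependence on the spectral gap from $1/\lambda_2$ to $1/\sqrt{\lambda_2}$ [13]. Conjugate gradients can also discount a few small eigenvalues [3], but it needs global inner products at every step.

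**Distributed Laplacian solvers.** Forster et al. [6] gave a randomized CONGEST solver that takes $n^{o(1)}(\sqrt n+\mathrm{diam})$ rounds. They also proved a lower bound of $\tilde\Omega(\sqrt n+\mathrm{diam})$, so the diameter cannot replace $\Lambda$ in our theorem. Anagnostides et al. [1] obtained $n^{o(1)}$ times the shortcut quality when the topology is known in advance, and related bounds when it is not.

Both solvers build recursive sparsifiers. Their bounds are incomparable with ours, since $\Lambda(\mathcal G)$ can be large when the diameter is small. When $\Lambda(\mathcal G)$ is polylogarithmic and the weights are polynomial, our bound is polylogarithmic, while theirs retain a superpolylogarithmic overhead.

**The length of electrical flows.** The $\ell_1$ norm of an electrical flow has been studied in connection with oblivious routing, by Kelner and Maymounkov [10], by Schild, Rao and Srivastava [14], and by Florescu et al. [5]. Fact 1 below is standard in that literature. Distributed algorithms whose time depends on a bound on path length are known for other flow problems [2, 7], with polynomial dependence on $1/\varepsilon$.

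**First-order methods.** The process of Section 3 rests on Sherman's area-convex regularizer [15], developed further in [8, 9], and on optimistic updates [12]. Lemma 3.1 adapts these ideas so that no global normalization is needed and messages can be rounded. Repeatedly routing a residual demand is also a known technique [16].

These methods have an error proportional to the range of the potentials times the total current. For a general demand, that product can exceed the energy by a polynomial factor. Our main new ingredient is a pair of sweeps through the voltage scales, with an analysis in which the errors at different scales telescope.

### 1.3 Outline

Section 2 fixes the model. Section 3 analyzes the basic process, and Section 4 builds the high-accuracy protocol from it. Section 5 compares electrical length with the spectrum and proves the lower bounds. Section 6 concludes.

## 2 Preliminaries on electrical networks and their length

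Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be connected, with $n\ge2$ nodes, $m$ edges and conductances $1\le w_e\le W$. Throughout,
$$U=2^\ell\ge\max(mW,\,2^{10}),\qquad \ell\text{ an integer}.$$
Orient the edges arbitrarily. Let $B$ be the incidence matrix, whose column for the edge $(u,v)$ is $\chi_u-\chi_v$, where $\chi_u$ is a standard basis vector. Put $\nabla=B^\top$. The Laplacian is $L=B\,\mathrm{diag}(w)\nabla$. Let $D$ be the diagonal matrix of the volumes $\mathrm{vol}(u)=\sum_vw_{uv}$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ be the eigenvalues of $D^{-1}L$.

For a flow $f\in\mathbb R^{\mathcal E}$, voltage drops $\xi\in\mathbb R^{\mathcal E}$ and potentials $\varphi\in\mathbb R^{\mathcal V}$, the energy norms are
$$\|f\|_r^2=\sum_e f_e^2/w_e,\qquad \|\xi\|_w^2=\sum_ew_e\xi_e^2,\qquad\|\varphi\|_L=\|\nabla\varphi\|_w .$$
A *demand* is a vector $b\in\mathbb R^{\mathcal V}$ whose entries sum to zero. Kirchhoff's equations are $Lp=b$, and the electrical flow is $F(b)=\mathrm{diag}(w)\nabla p$. It satisfies $\|F(b)\|_r^2=\|p\|_L^2=b\cdot p$.

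Every flow splits as $f=F(Bf)+f^\circ$, where $Bf^\circ=0$ and the two parts are orthogonal for $\|\cdot\|_r$. We write $\Pi=\nabla L^+B\,\mathrm{diag}(w)$ for the $\|\cdot\|_w$-orthogonal projection onto gradients, and $\Pi^\perp=I-\Pi$.

The *electrical length* of $\mathcal G$ is
$$\Lambda(\mathcal G)=\max_{u,v}\|F(\chi_u-\chi_v)\|_1 .$$
A unit electrical flow is acyclic. It is therefore a convex combination of simple paths that follow its direction, and its $\ell_1$ norm is their average number of edges. In particular, $\mathrm{diam}(\mathcal G)\le\Lambda(\mathcal G)\le n-1\le U$.

**Fact 1.** *Let $\Lambda\ge\Lambda(\mathcal G)$.*

*(i) Every demand $d$ satisfies $\|F(d)\|_1\le\frac\Lambda2\|d\|_1$.*

*(ii) For every $\beta\in\mathbb R^{\mathcal E}$ there is $\psi\in\mathbb R^{\mathcal V}$ with $\nabla\psi=\Pi\beta$ and $\|\psi\|_\infty\le\frac\Lambda2\|\beta\|_\infty$.*

*Proof.* For (i), write $d$ as a nonnegative combination of vectors $\chi_u-\chi_v$ with total weight $\|d\|_1/2$. For (ii), the vector $\psi=L^+B\,\mathrm{diag}(w)\beta$ satisfies $\psi_u-\psi_v=F(\chi_u-\chi_v)\cdot\beta\le\Lambda\|\beta\|_\infty$. Add a constant to center its range at zero. ∎

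**The model.** The nodes start together and work in synchronous rounds. They have no identifiers, but each can tell its incident edges apart. Node $u$ knows $b_u$, the weights of its edges, and the common parameters of the protocol, including $U$. In each round it broadcasts one message to its neighbors. Local computation on real numbers is exact, as for Jacobi's method in [4]. The orientation of the edges is only notation, since all our rules are invariant under reversing an edge.

## 3 A token process with adaptive rates

In the token diffusion of [4], a node estimates its potential by dividing its stock of tokens by its volume. Here a node divides its stock by its current *throughput*, and the rates at which edges carry tokens adapt multiplicatively. Tokens are divisible, and stocks may be negative.

Each edge $\{u,v\}$ has two arcs, with rates $x_{uv},x_{vu}\ge0$. The net flow $\mathrm{net}(x)$ from $u$ to $v$ is $x_{uv}-x_{vu}$. The *split* of a flow $g$ is the vector $x$ of its positive and negative parts, so that $\mathrm{net}(x)=g$ and $\|x\|_1=\|g\|_1$.

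The throughput of $u$ is $c_u(x)=\sum_{v\sim u}(x_{uv}+x_{vu})$. For $y\in\mathbb R^{\mathcal V}$ and an arc $uv$, put
$$(\nabla y)_{uv}=y_u-y_v,\qquad s(y)_{uv}=\tfrac12(y_u^2+y_v^2).$$
Writing $\langle\cdot,\cdot\rangle$ for the inner product over arcs, we have
$$y\cdot B\,\mathrm{net}(x)=\langle x,\nabla y\rangle,\qquad \tfrac12\sum_uc_u(x)y_u^2=\langle x,s(y)\rangle .$$

The process takes a demand $d$ and a cost $C(x)$. The cost is a sum, over the edges, of convex polynomials of degree at most two in the two rates of the edge. The process seeks a saddle point of
$$\mathcal L(x,y)=C(x)+y\cdot\big(d-B\,\mathrm{net}(x)\big),\qquad x\ge0,\quad y\in[-1,1]^{\mathcal V}.$$
Some nodes may be *pinned* to the value $0$ or $1$. Let $\mathrm{KL}(x\|x')=\sum\big(x\ln(x/x')-x+x'\big)$, summed over arcs.

> **Algorithm 1: Stage$(C,d,T)$.**
>
> Set $x^0=\theta:=U^{-3}$ on every arc, $y^0=Z^0=0$, and $\rho^0=d$. For $t=1,\dots,T$:
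>
> 1. *Send potentials.* Node $u$ broadcasts $y_u^t$, a point of $\{i/T:i=-T,\dots,T\}$ nearest to $(Z_u^{t-1}+\rho_u^{t-1})/c_u(x^{t-1})$. A pinned node uses its pinned value instead.
> 2. *Update rates.* With $\sigma^t=s(y^t)-s(y^{t-1})$, set
> $$x^t=\arg\min_{x\ge0}\Big\{C(x)+\langle\sigma^t-\nabla y^t,x\rangle+81\,\mathrm{KL}(x\|x^{t-1})\Big\}.$$
> 3. *Update stocks.* Set $\rho^t=d-B\,\mathrm{net}(x^t)$ and $Z^t=Z^{t-1}+\rho^t$.
>
> Return the averages $\bar x,\bar y$ of $x^t,y^t$ over $t=1,\dots,T$.

Step 2 separates into one strictly convex problem in two variables for each edge, with a unique and positive solution. Both endpoints solve it from the two broadcasts, so rates are never transmitted. A message is an integer between $-T$ and $T$.

### 3.1 Rate of convergence

**Lemma 3.1.** *Let $x\ge0$ satisfy $\|x\|_\infty\le U^3$, and let $y\in[-1,1]^{\mathcal V}$ agree with the pinned values. Then*
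$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\frac{340\,\ell\,\|x\|_1+164\,U^{-2}}{T}.$$

*Proof.* For the analysis, put $x^{T+1}=x$, $y^{T+1}=y$, $\sigma^{T+1}=s(y)-s(y^T)$ and $\Delta^t=y^{t+1}-y^t$.

*The nodes.* Let $\hat z$ be a grid point nearest to a real number $z$. Let $z'\in[-1,1]$ and $\Delta=z'-\hat z$. Then $(z-\hat z)\Delta\le|\Delta|/(2T)$, because either $|z-\hat z|\le1/(2T)$, or $|z|>1$ and the product is nonpositive. Since $|\Delta|/(2T)\le\Delta^2/4+1/(4T^2)$, we get
$$z\Delta\le\frac{z'^2-\hat z^2}2-\frac{\Delta^2}4+\frac1{4T^2}.$$
Apply this to Step 1 with $z'=y_u^{t+1}$. At a pinned node the resulting inequality is trivial, as $\Delta^t_u=0$. Multiplying by $c_u(x^{t-1})$ and summing over $u$ gives
$$(Z^{t-1}+\rho^{t-1})\cdot\Delta^t\le\Big\langle x^{t-1},\ \sigma^{t+1}-\tfrac12s(\Delta^t)+\tfrac1{2T^2}\Big\rangle .$$
We also have the identity
$$Z^t\cdot y^{t+1}-Z^{t-1}\cdot y^t-\rho^t\cdot y^t=(Z^{t-1}+\rho^{t-1})\cdot\Delta^t-\langle x^t-x^{t-1},\nabla\Delta^t\rangle .$$
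Its left side sums over $t$ to $\sum_t\rho^t\cdot(y-y^t)$. Therefore
$$\sum_{t=1}^T\big[\mathcal L(x^t,y)-\mathcal L(x^t,y^t)\big]\le\sum_{t=1}^T\Big[\Big\langle x^{t-1},\sigma^{t+1}-\tfrac12s(\Delta^t)+\tfrac1{2T^2}\Big\rangle-\langle x^t-x^{t-1},\nabla\Delta^t\rangle\Big].\tag{1}$$

*The edges.* The optimality condition in Step 2 and the convexity of $C$ give
$$\mathcal L(x^t,y^t)-\mathcal L(x,y^t)\le\langle\sigma^t,x-x^t\rangle+81\big[\mathrm{KL}(x\|x^{t-1})-\mathrm{KL}(x\|x^t)-\mathrm{KL}(x^t\|x^{t-1})\big].$$
Sum over $t$, using $\sum_{t\le T}\sigma^t=s(y)-\sigma^{T+1}$, $s(y)\le1$ and $\sigma^1\ge0$:
$$\sum_{t=1}^T\big[\mathcal L(x^t,y^t)-\mathcal L(x,y^t)\big]\le\|x\|_1+81\,\mathrm{KL}(x\|x^0)-\sum_{t=1}^T\langle\sigma^{t+1},x^{t+1}\rangle-81\sum_{t=1}^{T+1}\mathrm{KL}(x^t\|x^{t-1}).\tag{2}$$

*The cross terms.* Fix an arc $uv$ and omit its index. Its contribution at time $t$ to the inner products in (1) and (2) is $R_t+x^{t-1}/(2T^2)$, where
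$$R_t=(x^{t-1}-x^{t+1})\,\sigma^{t+1}-(x^t-x^{t-1})\,\nabla\Delta^t-\tfrac12x^{t-1}s(\Delta^t).$$
Let $\delta=|\Delta_u^t|+|\Delta_v^t|$. Then
$$|\sigma^{t+1}|\le\min(\delta,1),\qquad|\nabla\Delta^t|\le\delta\le4,\qquad s(\Delta^t)\ge\delta^2/4 .$$
Put $\nu_t=|\sqrt{x^t}-\sqrt{x^{t-1}}|$, $H=\sum_{t=1}^{T+1}\nu_t^2$ and $q=\sqrt{x^{t-1}}$. We have $|x^t-x^{t-1}|\le2q\nu_t+\nu_t^2$. The same bound holds for $|x^{t+1}-x^{t-1}|$ with $\nu_t+\nu_{t+1}$ in place of $\nu_t$. Hence
$$\begin{aligned}R_t&\le2q\delta(2\nu_t+\nu_{t+1})-\tfrac18q^2\delta^2+(\nu_t+\nu_{t+1})^2+4\nu_t^2\\&\le8(2\nu_t+\nu_{t+1})^2+(\nu_t+\nu_{t+1})^2+4\nu_t^2\\&\le54\nu_t^2+26\nu_{t+1}^2 .\end{aligned}$$
Thus $\sum_tR_t\le80H$. By Cauchy–Schwarz, $x^{t-1}\le2\theta+2TH$, so $\sum_tx^{t-1}/(2T^2)\le\theta+H$.

The arc therefore contributes at most $81H+\theta$. Since $\alpha\ln(\alpha/\alpha')-\alpha+\alpha'\ge(\sqrt\alpha-\sqrt{\alpha'})^2$, the last sum in (2) cancels the term $81H$.

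Now add (1) and (2). As $\mathcal L$ is convex in $x$ and affine in $y$,
$$T\big[\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\big]\le\|x\|_1+81\,\mathrm{KL}(x\|x^0)+2m\theta\le81\|x\|_1\ln(U^3/\theta)+164\,m\theta .$$
Finally, $81\ln(U^6)\le340\ell$ and $m\theta\le U^{-2}$. ∎

The inequality holds for all admissible $(x,y)$ at once, so these may be chosen after seeing the output.

### 3.2 One source and one sink

Hold the source at voltage $1$ and the sink at voltage $0$. Let $y^*\in[0,1]^{\mathcal V}$ be the resulting potentials and $f^*$ the resulting flow. Let $h=\|F(\chi_{\rm source}-\chi_{\rm sink})\|_1$.

**Theorem 3.2.** *Run Algorithm 1 for $T$ rounds with the source pinned to $1$, the sink pinned to $0$, $d=0$ and $C(x)=\frac12\|\mathrm{net}(x)\|_r^2$. Then*
$$\|\mathrm{net}(\bar x)-f^*\|_r^2\le\frac{700\,h\log_2U}{T}\,\|f^*\|_r^2 .$$

*Proof.* Let $\kappa\ge1/(n-1)\ge1/U$ be the effective conductance between the two terminals. Then $f^*=\kappa F(\chi_{\rm source}-\chi_{\rm sink})$, so $\|f^*\|_r^2=\kappa$ and $\|f^*\|_1=\kappa h$. Also $\|f^*\|_\infty\le W$.

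Let $x$ be the split of $f^*$. Because $\bar y$ has the pinned values, $\mathcal L(x,\bar y)=\kappa/2-\kappa$. Completing the square gives $\mathcal L(\bar x,y^*)=\frac12\|\mathrm{net}(\bar x)-f^*\|_r^2-\kappa/2$. By Lemma 3.1,
$$\tfrac12\|\mathrm{net}(\bar x)-f^*\|_r^2\le(340\,\ell h\kappa+164\,U^{-2})/T\le341\,\ell h\kappa/T.\qquad∎$$

## 4 A two-sweep method

For high accuracy we must solve for residual demands. These are arbitrary, and may combine large currents at small voltages with small currents at large voltages. We treat one voltage scale at a time. An upward sweep finds the currents, and a downward sweep converts them into potentials.

Fix an integer $\Lambda$ with $\Lambda(\mathcal G)\le\Lambda\le U$, and set
$$T=10^5\Lambda\ell,\qquad k=2\ell,\qquad P_j=2^j/U,\qquad\eta_j=2^{1-j},\qquad Q_j=\Lambda\eta_{j-1}.$$
No node is pinned in this section.

> **Algorithm 2: Sweeps$(b)$.**
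>
> *Upward sweep.* Set $f_0=0$. For $j=1,\dots,k$, run Stage$(C,\ b-Bf_{j-1},\ T)$ with
> $$P_j\,C(x)=\tfrac12\|f_{j-1}+\mathrm{net}(x)\|_r^2,$$
> and set $f_j=f_{j-1}+\mathrm{net}(\bar x)$.
>
> *Downward sweep.* Set $a_e=(f_k)_e/w_e$ and $\varphi_0=0$. For $j=1,\dots,k$, run Stage$(C,0,T)$ with
> $$Q_j\,C(x)=\tfrac12\|\mathrm{net}(x)\|_r^2+(a-\nabla\varphi_{j-1})\cdot\mathrm{net}(x)+\eta_{j+1}\|x\|_1,$$
> and set $\varphi_j=\varphi_{j-1}+Q_j\bar y$.
>
> Return $\varphi_k$.

Both costs have the required form, since $\|x\|_1$ is linear on $x\ge0$. Put $\zeta=10^{-5}/\ell$, so that $k\zeta=2\cdot10^{-5}$. For $0<P\le2U$, Lemma 3.1 gives
$$P\big[\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\big]\le\frac{P\|x\|_1}{256\Lambda}+\zeta\qquad\text{whenever }\|x\|_\infty\le U^3.\tag{3}$$
This applies to $P=P_j$ and to $P=Q_j$ for $1\le j\le k$.

In Sections 4.1 and 4.2 we assume that $Lp=b$ and $\|p\|_L\le1$.

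### 4.1 Correctness of the upward sweep

A stage may add a spurious circulation to the flow. At later scales this circulation is too large in $\ell_1$ to be removed quickly. We therefore compare each stage with a flow that *keeps* the circulation accumulated so far. The remaining correction is then an electrical flow, and Fact 1 bounds its $\ell_1$ norm.

**Lemma 4.1.** $\|f_k-F(b)\|_r\le1/8$.

*Proof.* For $-1\le j\le k$, define
$$\Phi_j(f)=\tfrac12\|f\|_r^2+P_j\|b-Bf\|_1 .$$
Let $\hat f_j$ be its minimizer and $O_j$ its minimum. The values $O_j$ are nonnegative, nondecreasing, and at most $\frac12\|F(b)\|_r^2\le\frac12$. So the increments $\omega_j=O_j-O_{j-1}$ are nonnegative, and $\sum_{j=0}^k\omega_j\le\frac12$.

By orthogonality, $\Phi_j(f)=\Phi_j(F(Bf))+\frac12\|f^\circ\|_r^2$. In particular $\hat f_j=F(B\hat f_j)$. Write the error of $f_j$ as $\Phi_j(f_j)-O_j=\kappa_j+\mu_j$, where
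$$\kappa_j=\tfrac12\|f_j^\circ\|_r^2,\qquad\mu_j=\Phi_j(F(Bf_j))-O_j\ge0 .$$
By Cauchy–Schwarz, $\|b\|_1\le2\|F(b)\|_1\le2\sqrt U$. Hence $\kappa_0=0$ and $\mu_0\le P_0\|b\|_1\le1/16$.

We prove by induction on $j\ge1$ that
$$\kappa_j+\mu_j\le\kappa_{j-1}+\frac{\omega_j+2\omega_{j-1}+2\mu_{j-1}}{256}+\zeta\qquad\text{and}\qquad\kappa_j+\mu_j\le\frac1{128}.\tag{4}$$

Every flow $f$ satisfies
$$P_j\|b-Bf\|_1=2\big(\Phi_j(f)-\Phi_{j-1}(f)\big)\le2\big(\Phi_j(f)-O_{j-1}\big).$$
Apply this at index $j$ to $\hat f_j$, and at index $j-1$ to $F(Bf_{j-1})$. We obtain
$$P_j\|b-B\hat f_j\|_1\le2\omega_j,\qquad P_j\|b-Bf_{j-1}\|_1\le4(\omega_{j-1}+\mu_{j-1}).$$
Let $g=\hat f_j-F(Bf_{j-1})=F(B\hat f_j-Bf_{j-1})$. By Fact 1(i),
$$P_j\|g\|_1\le\Lambda(\omega_j+2\omega_{j-1}+2\mu_{j-1}).$$
We have $\|\hat f_j\|_r\le1$. We also have $\|f_{j-1}\|_r\le\sqrt2$, either because $f_0=0$ or because $\Phi_{j-1}(f_{j-1})\le1$ by induction. Thus $\|g\|_\infty\le3\sqrt W\le U^3$.

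Use (3) in stage $j$, with $x$ the split of $g$ and $y$ the sign vector of $b-Bf_j$. Then $P_j\mathcal L(\bar x,y)=\Phi_j(f_j)$, while
$$P_j\mathcal L(x,\bar y)\le\Phi_j(f_{j-1}+g)=\Phi_j(\hat f_j+f_{j-1}^\circ)=O_j+\kappa_{j-1}.$$
This proves the first inequality in (4).

Sum that inequality over the stages $1,\dots,j$. The terms $\kappa_i$ telescope, and the terms $\mu_1,\dots,\mu_{j-1}$ on the right are absorbed by those on the left. We get
$$\kappa_j+\mu_j\le\frac3{512}+\frac{\mu_0}{128}+k\zeta<\frac1{128},$$
which completes the induction.

Finally, shift $p$ so that it vanishes at some node. Then $\|p\|_\infty\le\|\nabla p\|_1\le\sqrt m\le P_k$. Consequently
$$\Phi_k(f_k)\ge\tfrac12\|f_k\|_r^2+p\cdot(b-Bf_k)=\tfrac12\|f_k-F(b)\|_r^2+\tfrac12\|F(b)\|_r^2 .$$
The last term is at least $O_k$, so $\frac12\|f_k-F(b)\|_r^2\le1/128$. ∎

### 4.2 Correctness of the downward sweep

Lemma 4.1 says that $\|a-\nabla p\|_w\le1/8$. It remains to find potentials whose drops are close to $a$. We first ignore large discrepancies on every edge, and then lower the tolerance. The argument is dual to the previous one: each stage is compared with potentials that keep the gradient part of the error accumulated so far.

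**Lemma 4.2.** $\|\varphi_k-p\|_L\le1/2$.

*Proof.* For $\eta>0$, define $J_\eta(\varphi)=\frac12\sum_ew_e\big(|(a-\nabla\varphi)_e|-\eta\big)_+^2$. Optimizing edge by edge shows that
$$J_\eta(\varphi)=\min_{\|\beta\|_\infty\le\eta}\tfrac12\|a-\nabla\varphi-\beta\|_w^2=-\min_g\Big\{\tfrac12\|g\|_r^2+(a-\nabla\varphi)\cdot g+\eta\|g\|_1\Big\}.\tag{5}$$
The minimizing $g$ satisfies $|g_e|\le w_e|(a-\nabla\varphi)_e|$. Since $\|a\|_\infty\le\|a\|_w\le2=\eta_0$, we have $J_{\eta_0}(\varphi_0)=0$.

*The effect of one stage.* We claim that
$$J_{\eta_j}(\varphi_j)\le J_{\eta_{j+1}}(\varphi_{j-1}+\psi)+\zeta\qquad\text{whenever }\|\psi\|_\infty\le Q_j.\tag{6}$$
Let $g$ attain the second minimum in (5) for $J_{\eta_j}(\varphi_j)$, and let $x$ be its split. As $\|\varphi_j\|_\infty\le\sum_{i\ge1}Q_i\le4U$, we have $\|x\|_\infty\le W(2+8U)\le U^3$.

Take $y=\psi/Q_j$. From (5) and $\|\bar x\|_1\ge\|\mathrm{net}(\bar x)\|_1$ we get
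$$Q_j\mathcal L(\bar x,y)\ge-J_{\eta_{j+1}}(\varphi_{j-1}+\psi),\qquad Q_j\mathcal L(x,\bar y)=-J_{\eta_j}(\varphi_j)-(\eta_j-\eta_{j+1})\|g\|_1 .$$
Since $\eta_j-\eta_{j+1}=\eta_{j-1}/4\ge Q_j/(256\Lambda)$, inequality (3) yields (6).

*The comparison potentials.* Let
$$N(\eta)=\min_{\|\beta\|_\infty\le\eta}\tfrac12\|\Pi^\perp(a-\beta)\|_w^2 .$$
Taking $\beta=0$ and using Lemma 4.1 gives $0\le N(\eta)\le1/128$.

Let $\beta$ attain the first minimum in (5) for $J_{\eta_{j-1}}(\varphi_{j-1})$, and put $\xi=a-\nabla\varphi_{j-1}-\beta$. Then
$$J_{\eta_{j-1}}(\varphi_{j-1})=\tfrac12\|\Pi\xi\|_w^2+\tfrac12\|\Pi^\perp(a-\beta)\|_w^2\ge\tfrac12\|\Pi\xi\|_w^2+N(\eta_{j-1}).$$
Let $\beta'$ attain $N(\eta_{j+1})$. By Fact 1(ii), there is $\psi$ with $\nabla\psi=\Pi(\beta-\beta')$ and $\|\psi\|_\infty\le\frac\Lambda2(\eta_{j-1}+\eta_{j+1})\le Q_j$. For this $\psi$,
$$a-\nabla(\varphi_{j-1}+\psi)-\beta'=\Pi\xi+\Pi^\perp(a-\beta').$$
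Hence $J_{\eta_{j+1}}(\varphi_{j-1}+\psi)\le\frac12\|\Pi\xi\|_w^2+N(\eta_{j+1})$. Combining these bounds with (6) gives
$$J_{\eta_j}(\varphi_j)\le J_{\eta_{j-1}}(\varphi_{j-1})+N(\eta_{j+1})-N(\eta_{j-1})+\zeta .$$

*Summing over the scales.* The sum telescopes, so
$$J_{\eta_k}(\varphi_k)\le N(\eta_k)+N(\eta_{k+1})+k\zeta\le\tfrac1{64}+2\cdot10^{-5}.$$
By (5), and since $\eta_k=2/U^2$,
$$\|a-\nabla\varphi_k\|_w\le\sqrt{2J_{\eta_k}(\varphi_k)}+\eta_k\sqrt U<\tfrac14 .$$
Together with $\|a-\nabla p\|_w\le1/8$, this proves the lemma. ∎

### 4.3 Time and message complexity

**Theorem 4.3.** *Let $\mathcal G$ be a connected network with weights in $[1,W]$, let $b$ be any demand, and let $Lp=b$. In the model of Section 2, suppose that the nodes know $U$, an integer $\Lambda$ with $\Lambda(\mathcal G)\le\Lambda\le U$, and a positive $S\ge\|p\|_L$. There is a deterministic protocol that, for every $i\ge1$, produces after*
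$$4\cdot10^5\,\Lambda\,(\log_2U)^2\cdot i$$
*rounds potentials $p^{(i)}$ with $\|p^{(i)}-p\|_L\le2^{-i}S$.*

*In each round, every node broadcasts one message of $O(\log(\Lambda\log U))$ bits, so $O(m)$ messages are delivered. Every node stores $O(1)$ numbers per incident edge.*

*Proof.* Set $p^{(0)}=0$, $S_i=2^{-i}S$, and
$$p^{(i+1)}=p^{(i)}+S_i\cdot\mathrm{Sweeps}\big((b-Lp^{(i)})/S_i\big).$$
Suppose that $\|p-p^{(i)}\|_L\le S_i$. The demand passed to Algorithm 2 has the solution $(p-p^{(i)})/S_i$, of norm at most $1$. Lemma 4.2 then gives $\|p-p^{(i+1)}\|_L\le S_i/2$. One call takes $2kT=4\cdot10^5\Lambda\ell^2$ rounds.

The only messages are the integers $Ty_u^t\in[-T,T]$. Every potential computed at a node is a fixed linear combination of that node's broadcasts, so its neighbors can maintain it too. Thus $(b-Lp^{(i)})_u$ is available at $u$ without further communication. Likewise, both endpoints of an edge maintain its rates, their running averages, and its entries of $f_j$ and $a$. ∎

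The currents $\mathrm{diag}(w)\nabla p^{(i)}$ approximate $F(b)$ with the same error in $\|\cdot\|_r$. We have not optimized the constants.

**Remark 1.** In the setting of [4], $b=\chi_{\rm source}-\chi_{\rm sink}$, and $\|p\|_L^2$ is an effective resistance, which lies in $[1/U,U]$. One may take $S=\sqrt U$. Relative error $\varepsilon$ is then reached in $O(\Lambda\log^2U\log(U/\varepsilon))$ rounds.

**Remark 2.** If $\Lambda(\mathcal G)$ is unknown, fix $i$ and run the protocol afresh with $\Lambda=1,2,4,\dots,U$. After $O(i\,\Lambda(\mathcal G)\log^2U)$ rounds, and at all later times, the last completed run has error at most $2^{-i}S$. The nodes do not detect when this moment arrives.

## 5 Electrical length versus the spectrum

### 5.1 Networks with short currents

A few small eigenvalues cannot make currents long. The proof builds disjoint test functions from level sets, in the spirit of [11].

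**Proposition 5.1.** *For every $2\le K\le n$, we have $\Lambda(\mathcal G)\le17K\ell/\sqrt{\lambda_K}$.*

*Proof.* Let $f$ be a unit electrical flow between two nodes, with potentials $p$. Let $I_e$ be the open interval between the potentials of the endpoints of $e$. Its length is $|I_e|=|f_e|/w_e\le1$.

Current crosses each level of $p$ in one direction only, so $\sum_{e:\,z\in I_e}|f_e|\le1$ for every real $z$. By Cauchy–Schwarz, every Lipschitz function $\psi:\mathbb R\to\mathbb R$ therefore satisfies
$$\|\psi\circ p\|_L^2\le\sum_e|f_e|\int_{I_e}\psi'^2\le\int_{\mathbb R}\psi'^2.\tag{7}$$

The edges with $|I_e|<1/U$ contribute at most $1$ to $\|f\|_1$. Divide the others into the $\ell+1$ classes $\gamma\le|I_e|<2\gamma$, where $\gamma=2^{-i}$ and $0\le i\le\ell$.

Fix a class. For each of its edges, place mass $|f_e|$ at the lower end of $I_e$, and let $M$ be the total mass. A cell $[j\gamma,(j+1)\gamma)$ has mass at most $1$, because all the intervals starting in it contain a common point just below $(j+1)\gamma$.

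Let $q=\lfloor2/\sqrt{\lambda_K}\rfloor+1$, and suppose that $M\ge3K(q+1)$. Grouping consecutive cells greedily gives $3K$ consecutive blocks, each with mass in $[q,q+1)$. Each block has length at least $q\gamma$. The nodes whose potentials lie in it have total volume at least $q/(2\gamma)$.

For $i=1,\dots,K$, let $\psi_i$ equal $1$ on block $3i-1$, fall linearly to $0$ across the two adjacent blocks, and vanish elsewhere. For $\psi=\sum_i\alpha_i\psi_i$, inequality (7) and the volume bound give
$$\|\psi\circ p\|_L^2\le\frac2{q\gamma}\sum_i\alpha_i^2,\qquad\sum_u\mathrm{vol}(u)\psi(p_u)^2\ge\frac q{2\gamma}\sum_i\alpha_i^2 .$$
By the Courant–Fischer theorem, $\lambda_K\le4/q^2<\lambda_K$, a contradiction.

Hence $M<3K(q+1)\le15K/\sqrt{\lambda_K}$, where we used $\lambda_K\le2$. Summing over the classes and using $\ell\ge10$ finishes the proof. ∎

For example, suppose that $\mathcal V$ splits into $K$ communities. Assume that each induces a subgraph with spectral gap at least $\lambda$, and that each node has at least half of its volume inside its community. Restricting to functions with zero internal mean on every community shows that $\lambda_{K+1}\ge\lambda/2$. Theorem 4.3 can then halve the error bound every $O(K\log^3U/\sqrt\lambda)$ rounds, however few edges join the communities.

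### 5.2 Limits of polynomial methods

After $t$ steps, a *polynomial method* outputs $q(D^{-1}L)D^{-1}b$, where $q$ has degree less than $t$ and may depend on the whole instance. This covers Jacobi's method, its Chebyshev acceleration, and conjugate gradients with preconditioner $D$, all started at zero.

**Proposition 5.2.** *For every $n=4M+1$ with $M\ge1$, there are an $n$-node tree with $\Lambda(\mathcal G)=4$ and $W\le n^2$, and a demand with $\|p\|_L=1$, on which every polynomial method needs at least $(n-1)/2$ steps to reach error $n^{-1/2}$. Theorem 4.3 reaches this error in $O(\log^3n)$ rounds.*

*Proof.* For $j=1,\dots,M$, let $\vartheta_j=(2j-1)\pi/(4M)$. Attach to a common center two copies of a two-edge path, with inner weight $\sin^2\vartheta_j$ and outer weight $\cos^2\vartheta_j$. After rescaling, the weights lie in $[1,4M^2]$. On a tree the electrical length equals the diameter, which is $4$ here.

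Consider functions that take opposite values on the two $j$-th paths and vanish elsewhere. On these, $I-D^{-1}L$ has eigenvalues $\pm\cos\vartheta_j$. Together these are the $2M$ zeros $z_i$ of the Chebyshev polynomial $T_{2M}$. Let $p$ be the sum of corresponding eigenvectors, each scaled to have energy $1/(2M)$, and let $b=Lp$.

The squared error after $t$ steps is $\frac1{2M}\sum_ir(z_i)^2$, for a polynomial $r$ of degree at most $t$ with $r(1)=1$. Write $r=\sum_{j\le t}\alpha_jT_j$, so that $\sum_j\alpha_j=1$. If $t<2M$, discrete orthogonality and Cauchy–Schwarz show that the squared error is
$$\alpha_0^2+\tfrac12\sum_{j\ge1}\alpha_j^2\ge\frac1{2t+1}>\frac1n.\qquad∎$$

### 5.3 Limits of all protocols

**Proposition 5.3.** *Let $1\le h\le t$ be integers. Consider any deterministic $t$-round protocol, with unbounded messages, in which the endpoints of each edge estimate its current. There is an unweighted network with at most $8t$ nodes, and with a source–sink flow of length at most $2h$, on which the relative squared error is at least $h/(200t)$. This holds both under a unit voltage and under a unit current.*

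*Proof.* Join the source to the sink by two disjoint paths, of lengths $h$ and $N=4t+3\le7t$. Form a second network by deleting the middle edge of the long path. The lengths of the two unit flows are $2hN/(h+N)\le2h$ and $h$. Give the nodes the same parameters in both networks.

Consider the first $t$ and the last $t$ edges of the long path. Their endpoints are at distance more than $t$ from the endpoints of the deleted edge, so the estimates on these $2t$ edges agree in the two networks. The true current on them is some $\iota>0$ in the first network and $0$ in the second. In one of the two, the squared error is therefore at least $2t(\iota/2)^2$.

Under a unit voltage, $\iota\ge1/(7t)$ and both energies are at most $2/h$. Under a unit current, $\iota\ge h/(8t)$ and both energies are at most $h$. The relative squared errors are at least $h/(196t)$ and $h/(128t)$, respectively. ∎

So Theorem 3.2 is optimal in the worst case, up to its logarithmic factor. Taking $h=t$ shows that constant accuracy can require $\Omega(\Lambda)$ rounds on networks of electrical length at most $\Lambda$.

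## 6 Beyond the spectral gap: An outlook

A local protocol with short messages can solve Kirchhoff's equations in time proportional, up to logarithms, to the length of the currents. The slowness of pooling and sampling at a bottleneck is thus not forced by locality.

Several questions remain. Our protocol follows a common schedule, and we do not know whether a time-invariant or asynchronous dynamics can match it. We also do not know whether the factor $\log^2U$ can be made independent of the weights. Finally, the electrical length measures the optimal flows themselves. Replacing it by the length of flows that are only approximately optimal in energy would bring local protocols closer to the shortcut-based bounds of [1].
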